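\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\calh}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\be}{\beta}
\newcommand{\om}{\omega}
\newcommand{\ld}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfe}{\mathbf e}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The exact convergence threshold of third- and higher-order dynamical systems for generalized monotone equations}
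\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dynamical systems of any order $n\geq2$, among them the third-order system of Hai and Vuong, for finding a zero of an $\om$-quasi-cocoercive operator in a Hilbert space. The coefficients are bounded and merely measurable. Under a stability and positivity assumption on the linear damping, we attach to them a number $\om_*$ and prove that it is the exact threshold for convergence. If $\om>\om_*$ and the operator is demiclosed at zero, every trajectory converges weakly to a solution. If $\om<\om_*$, some time-independent Lipschitz operator of the same class has a trajectory that tends to infinity. We compute $\om_*$ for slowly varying coefficients and recover the weak convergence theorem of Hai and Vuong from a part of its hypotheses. In the whole range $\om>\om_*$ we also obtain exponential convergence under an error bound and, for cocoercive operators, the pointwise rate $o(1/\sqrt t)$ for the residual. The latter rate cannot be improved for any admissible choice of the coefficients.
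\end{abstract}

\section{Introduction}
Throughout, $\calh$ is a real Hilbert space and $U:\calh\to\calh$ is an operator whose zero set $Z(U)$ is not empty. The problem under study is to
\begin{equation}\label{pb}
\text{find a point of } Z(U)=\{x\in\calh:U(x)=0\}.
\end{equation}
We suppose that $U$ is $\om$-quasi-cocoercive, that is, cocoercive with modulus $\om$ relative to its zeros. Three standard problems have this form.

\medskip
{\bf Convex minimization:} if $f$ is convex with an $L$-Lipschitz gradient, take $U=\nabla f$ and $\om=1/L$.

\medskip
{\bf Fixed points:} if $F$ is quasi-nonexpansive, take $U=I-F$ and $\om=1/2$.

\medskip
{\bf Monotone inclusions:} take for $U$ the residual of a splitting scheme, as in Section \ref{sec-split}.

\medskip
For a cocoercive operator, the flow $x'+U(x)=0$ converges weakly and its residual is $o(1/\sqrt t)$; see \cite{BC17,ABN}. Attouch and Maing\'e \cite{AM} proved weak convergence for $x''+\be_1x'+U(x)=0$ when $\om\be_1^2>1$, and used planar examples to show that the constant $1$ cannot be lowered. Bo\c t and Csetnek \cite{BC16} allowed monotone time-dependent coefficients. For Yosida regularizations, Attouch and Cabot \cite{AC} treated general damping, and Marcavillaca and Rold\'an \cite{MR} recently obtained rates under metric subregularity.

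\subsection{Motivation for an exact threshold}
Third-order equations were used for convex minimization by Attouch, Chbani and Riahi \cite{ACR}, and for strongly monotone problems in \cite{HV24,Tran}. For Problem \eqref{pb}, Hai and Vuong \cite{HV} proposed the case $n=3$ of the system
\begin{equation}\label{ode}
x^{(n)}(t)+\sum_{j=1}^{n-1}\be_j(t)x^{(j)}(t)+\be_0(t)U(\phi_x(t))=0,\qquad
\phi_x:=x+\sum_{j=1}^{n-1}\ld_jx^{(j)},
\end{equation}
posed for $t\geq t_0$. Their main result \cite[Theorem 3.4]{HV} gives weak convergence when $U$ is quasi-cocoercive, Lipschitz continuous and demiclosed at $0$. It requires all five coefficients to be monotone, $\be_1,\be_2$ to be convex and $\be_0$ to be concave. It also requires several inequalities involving an auxiliary function, which force $\be_2^2>2\be_1$. We know of no later weakening of these hypotheses. It is natural to ask what the true condition is.

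System \eqref{ode} is a Lur'e system containing an integrator, so the question is related to absolute stability. For a time-invariant linear part, sufficient conditions of circle-criterion type are well known \cite{LC,FLR}, and our condition reduces to one of this type when the coefficients are constant. Converse results are known for nonlinear blocks with memory \cite{GL}, and for periodic linear parts under integral quadratic constraints \cite{Y}. Kharitenko and Scherer \cite{KS} showed that the Zames--Falb test for time-invariant systems becomes exact for static nonlinearities when the dimension is allowed to grow. Our converse is in a similar spirit. Its particular difficulty is that the coefficients vary arbitrarily, while $U$ has no memory and does not depend on time.

\subsection{Our contributions}
Under Assumption \ref{asu}, which asks for no monotonicity or continuity of the coefficients, we define a number $\om_*$ through a scalar Volterra operator and prove the following.
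\begin{itemize}
\item If $\om>\om_*$, the conclusions of \cite[Theorem 3.4]{HV} hold in every order $n\geq 2$. Weak convergence needs no Lipschitz condition (Theorem \ref{thm-weak}).
\item If $\om<\om_*$, convergence fails for an operator that meets all the requirements placed on $U$ in that theorem (Theorem \ref{thm-div}).
\item For slowly varying coefficients, $\om_*$ is given by an explicit formula (Theorem \ref{thm-slow}). The hypotheses of \cite{HV} imply Assumption \ref{asu} and $\om>\om_*$ (Proposition \ref{prop-HV}).
\item If $\om>\om_*$, an error bound gives exponential convergence (Theorem \ref{thm-exp}). This extension is proposed as future work in \cite{HV}.
\item If $U$ is $\om$-cocoercive and $\om>\om_*$, then $\|U(x(t))\|=o(1/\sqrt t)$, and this is optimal (Theorem \ref{thm-rate} and Proposition \ref{prop-opt}).
\end{itemize}
We do not classify the borderline case $\om=\om_*$. Remark \ref{rem-const} shows that convergence can fail there.

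Section \ref{sec-pre} fixes the terminology. Section \ref{sec-main} establishes the threshold. Sections \ref{sec-exp} and \ref{sec-rate} deal with rates, and Section \ref{sec-split} with splitting. Four technical lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec-pre}
\subsection{Operators}
\begin{defn}
Let $\om>0$. We say that $U$ is
\begin{enumerate}
\item \emph{$\om$-cocoercive} if $\inner{U(x)-U(y)}{x-y}\geq\om\|U(x)-U(y)\|^2$ for all $x,y\in\calh$;
\item \emph{$\om$-quasi-cocoercive} if this holds for all $x\in\calh$ and $y\in Z(U)$;
\item \emph{demiclosed at $0$} if $y_i\rightharpoonup y$ and $U(y_i)\to0$ imply $U(y)=0$.
\end{enumerate}
\end{defn}
An $\om$-cocoercive operator is $1/\om$-Lipschitz and demiclosed at $0$. An $\om$-quasi-cocoercive operator satisfies
\begin{equation}\label{growth}
\om\|U(y)\|\leq\dist(y,Z(U))\qquad\forall y\in\calh,
\end{equation}
so its zero set is closed.

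\subsection{Absolutely continuous functions}
A function is \emph{locally absolutely continuous} if it is a primitive of a locally Bochner integrable function.
\begin{defn}
A \emph{strong global solution}, or \emph{trajectory}, of \eqref{ode} is a function $x:[t_0,\infty)\to\calh$ such that $x,\dots,x^{(n-1)}$ are locally absolutely continuous and \eqref{ode} holds almost everywhere.
\end{defn}
If the coefficients are bounded and measurable and $U$ is Lipschitz, the Cauchy--Lipschitz theorem gives exactly one trajectory with prescribed values of $x,\dots,x^{(n-1)}$ at any given time. When $U$ is not Lipschitz, our statements apply to every trajectory that exists.

\begin{lem}[Opial; see \cite{BC16}]\label{opial}
Let $Z\subseteq\calh$ be nonempty and $x:[t_0,\infty)\to\calh$. If $\|x(t)-z\|$ has a finite limit for each $z\in Z$, and all weak sequential cluster points of $x$ at infinity lie in $Z$, then $x(t)$ converges weakly to a point of $Z$.
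\end{lem}

We write $\|\cdot\|_p$ for $L^p$ norms, $\inner{\cdot}{\cdot}_2$ for the inner product of $L^2$, and $r^+=\max\{r,0\}$. The letters $C,c$ stand for positive constants that may change from line to line.

\section{A dynamical system of arbitrary order}\label{sec-main}
Fix $n\geq2$. For a trajectory $x$, put $X=(x',\dots,x^{(n-1)})^\top$, $\phi=\phi_x$ and $u=U(\phi)$. Let $A(t)$ be the companion matrix of the scalar \emph{damping equation}
\begin{equation}\label{damp}
v^{(n-1)}+\be_{n-1}(t)v^{(n-2)}+\dots+\be_1(t)v=0,
\end{equation}
let $\Phi(t,t')$ be its transition matrix, and let $\bfe_1,\dots,\bfe_{n-1}$ be the standard basis of $\R^{n-1}$. Then \eqref{ode} reads
\begin{equation}\label{first}
x'=\bfe_1^\top X,\qquad X'=AX-\be_0\bfe_{n-1}u.
\end{equation}

\begin{asu}\label{asu}
The coefficients satisfy the following conditions.
\begin{enumerate}[label=(\roman*)]
\item All $\be_j,\ld_j$ are bounded and measurable, $\inf\be_0>0$ and $\ld_j\geq0$.
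\item $\|\Phi(t,t')\|\leq Ce^{-c(t-t')}$ for all $t\geq t'\geq t_0$.
\item The last entry $b(t)$ of the row vector $a(t):=\int_t^\infty\bfe_1^\top\Phi(r,t)\,dr$ satisfies $\liminf_{t\to\infty}b(t)>0$.
\end{enumerate}
\end{asu}

Conditions (ii) and (iii) concern only \eqref{damp}. They say that a free motion comes to rest, and that an impulse produces a net displacement in its own direction. For $n=2$ they hold whenever $\be_1$ is bounded and $\inf\be_1>0$; in that case $b$ is the weight used by Attouch and Cabot \cite{AC}. For $n=3$ and constant coefficients they mean that $\be_1,\be_2>0$. Further cases are given in Section \ref{sec-par}.

Choose $t_1\geq t_0$ with $\inf_{t\geq t_1}b(t)>0$ and introduce the new time
\[
\tau(t):=\int_{t_1}^tb(r)\be_0(r)\,dr .
\]
This is a bi-Lipschitz map of $[t_1,\infty)$ onto $[0,\infty)$. \emph{We keep the same symbols for functions expressed in the new time.} The arguments $\tau,\sigma,s$ always refer to the new time, and a dot means $d/d\tau$. With the row vector $\ld=(\ld_1,\dots,\ld_{n-1})$, define
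\begin{equation}\label{kernel}
k(\tau,\sigma):=\frac{(\ld(\tau)-a(\tau))\Phi(\tau,\sigma)\bfe_{n-1}}{b(\sigma)},\qquad
(K_sg)(\tau):=\int_s^\tau k(\tau,\sigma)g(\sigma)\,d\sigma,
\end{equation}
and put $K:=K_0$.

\begin{prop}[Equivalent form]\label{prop-form}
Let Assumption \ref{asu} hold, and put $w:=x+aX$. For $\tau\geq s\geq0$,
\begin{gather}
X(\tau)=\Phi(\tau,s)X(s)-\int_s^\tau\Phi(\tau,\sigma)\bfe_{n-1}\frac{u(\sigma)}{b(\sigma)}\,d\sigma,\label{voc}\\
\dot w=-u,\qquad \phi=w-K_su+\varrho_s,\label{form}
\end{gather}
where $\varrho_s(\tau):=(\ld(\tau)-a(\tau))\Phi(\tau,s)X(s)$. Moreover, $\|w-x\|+\|\phi-x\|\leq C\|X\|$ and $\|\varrho_s\|_{L^2(s,\infty)}\leq C\|X(s)\|$.
\end{prop}
\begin{proof}
The vector $a$ is bounded and satisfies $a'=-\bfe_1^\top-aA$. Hence \eqref{first} gives $w'=-b\be_0u$, that is, $\dot w=-u$. Formula \eqref{voc} is variation of constants. The rest follows from $\phi-w=(\ld-a)X$ and Assumption \ref{asu}(ii).
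\end{proof}

\begin{lem}\label{lem-kernel}
Under Assumption \ref{asu} there are $M,\gamma,c_0,\delta_0>0$ such that, for $0\leq\sigma\leq\tau$:
\begin{enumerate}[label=(\roman*)]
\item $|k(\tau,\sigma)|\leq Me^{-\gamma(\tau-\sigma)}$, and $k(\tau,\cdot)$ is $M$-Lipschitz on $[0,\tau]$;
\item $\Gamma(\tau,\sigma):=1+k(\tau,\sigma)\geq c_0(\tau-\sigma)^{n-1}$ whenever $\tau-\sigma\leq\delta_0$.
\end{enumerate}
\end{lem}
\begin{proof}
This is proved in Section \ref{app-kernel}.
\end{proof}
By Young's inequality, $K_s$ has norm at most $\kappa_0:=M/\gamma$ on each space $L^p(s,\infty)$.

\begin{defn}
For an interval $J\subseteq[0,\infty)$, let
\[
\mu(J):=\sup\big\{-\inner{g}{Kg}_2:\ g\in L^2(0,\infty;\R),\ \|g\|_2\leq1,\ g=0\text{ outside }J\big\}.
\]
The \emph{threshold} of the system \eqref{ode} is
\begin{equation}\label{threshold}
\om_*:=\lim_{s\to\infty}\mu([s,\infty))\in[0,\kappa_0].
\end{equation}
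\end{defn}
The limit exists by monotonicity and does not depend on $t_1$. Multiplying $\be_0$ by a positive constant multiplies $\om_*$ by the same constant. The next lemma shows that bounded intervals determine $\om_*$.

\begin{lem}\label{lem-local}
For $\ell>0$ let $\om_\ell:=\limsup_{s\to\infty}\mu([s,s+\ell])$. Then $\om_\ell\leq\om_*\leq\om_\ell+M/(\gamma^2\ell)$.
\end{lem}
\begin{proof}
This is proved in Section \ref{app-local}.
\end{proof}

\subsection{Weak convergence}
\begin{thm}\label{thm-weak}
Let Assumption \ref{asu} hold and let $U$ be $\om$-quasi-cocoercive with $\om>\om_*$. Every trajectory of \eqref{ode} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $x_*\in Z(U)$ and $t'\geq t_0$,
\begin{multline}\label{energy}
\sup_{t\geq t'}\big(\|x(t)-x_*\|^2+\|X(t)\|^2\big)+\int_{t'}^\infty\big(\|u\|^2+\|X\|^2+\|x^{(n)}\|^2\big)\,dt\\
\leq C\big(\|x(t')-x_*\|^2+\|X(t')\|^2\big),
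\end{multline}
where $C$ depends only on $\om$ and the coefficients.
\item $X(t)\to0$, and $\lim_{t\to\infty}\|x(t)-x_*\|$ exists for each $x_*\in Z(U)$.
\item If $U$ is Lipschitz on bounded sets, then $U(x)\in L^2$ and $U(x(t))\to0$.
\item If $U$ is demiclosed at $0$, then $x(t)$ converges weakly to a point of $Z(U)$.
\end{enumerate}
\end{thm}
\begin{proof}
Choose $\eps>0$ and $s_0\geq0$ with $\mu([s_0,\infty))\leq\om-2\eps$. Expanding in an orthonormal basis, we obtain
\begin{equation}\label{coercive}
\int_s^T\big(\om\|f\|^2+\inner{f}{K_sf}\big)\,d\tau\geq2\eps\int_s^T\|f\|^2\,d\tau
\end{equation}
for $s_0\leq s<T\leq\infty$ and $f\in L^2(s,T;\calh)$.

(i) The function $u$ is measurable by \eqref{ode} and locally bounded by \eqref{growth}. Quasi-cocoercivity and \eqref{form} give
\begin{equation}\label{dw}
\frac{d}{d\tau}\frac12\|w-x_*\|^2=-\inner{u}{\phi-x_*}+\inner{u}{\phi-w}\leq-\om\|u\|^2+\inner{u}{\phi-w}.
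\end{equation}
Let $s\geq s_0$. Insert $\phi-w=-K_su+\varrho_s$, integrate, and use \eqref{coercive} together with $\inner{u}{\varrho_s}\leq\eps\|u\|^2+\|\varrho_s\|^2/(4\eps)$. For every finite $T>s$ this yields
\[
\frac12\|w(T)-x_*\|^2+\eps\int_s^T\|u\|^2\,d\tau\leq\frac12\|w(s)-x_*\|^2+C\|X(s)\|^2 .
\]
By \eqref{voc}, the $L^2$ and $L^\infty$ norms of $X$ on $(s,\infty)$ are at most $C(\|X(s)\|+\|u\|_{L^2(s,\infty)})$. Equation \eqref{ode} then bounds $x^{(n)}$ in $L^2$. This proves \eqref{energy} when $t'$ corresponds to a time $s\geq s_0$. The remaining bounded interval is covered by \eqref{growth} and Gr\"onwall's inequality.

(ii) Since $u\in L^2$, formula \eqref{voc} shows that $X\to0$. The right-hand side of \eqref{dw} is integrable, so $\|w-x_*\|$ has a limit. Finally, $w-x\to0$.

(iii) Both $x$ and $\phi$ are bounded, so $\|U(x)\|\leq\|u\|+C\|X\|\in L^2$. The function $U(x(\cdot))$ is also Lipschitz, because $x'$ is bounded. Hence it tends to $0$.

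(iv) Let $t_i\to\infty$ and $x(t_i)\rightharpoonup\hat x$. Since $u\in L^2$, there are $t_i'\in[t_i,t_i+1]$ with $U(\phi(t_i'))\to0$. By (ii), $\phi(t_i')-x(t_i)\to0$. Thus $\phi(t_i')\rightharpoonup\hat x$ and $U(\hat x)=0$. Lemma \ref{opial} applies.
\end{proof}

\subsection{Divergence below the threshold}
Let $V$ be a Lipschitz map of a Hilbert space into itself. By a \emph{motion of $V$} we mean a trajectory of \eqref{ode}, with $V$ in place of $U$, such that $X=0$ at $\tau=0$. By \eqref{form}, it satisfies
\begin{equation}\label{motion}
u=V(\phi),\qquad w(\tau)=w(0)-\int_0^\tau u,\qquad
\phi(\tau)=w(\tau)-Ku(\tau)=w(0)-\int_0^\tau\Gamma(\tau,\sigma)u(\sigma)\,d\sigma .
\end{equation}

Below the threshold, there are inputs supported in arbitrarily late intervals for which the form in \eqref{coercive} is negative. We have to produce such inputs with an operator that does not depend on time. The first lemma provides two coordinates that act as a clock: on a prescribed interval, the time can be read from their position.

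\begin{lem}\label{lem-clock}
Let Assumption \ref{asu} hold, let $\ell>0$ and $0<\delta\leq\min\{1,\delta_0/3\}$. There are a bounded Lipschitz map $F:\R^2\to\R^2$ and constants $C,c,d_0>0$ with the following property. For each $s\geq0$, some motion of $F$, whose functions $\phi,u$ we denote by $\psi,p$, satisfies:
\begin{enumerate}[label=(\roman*)]
\item $\|p\|_1\leq C$, $\inf_{[0,s]}\|p\|>0$, and $\|\psi(\tau)\|+\|p(\tau)\|\leq Ce^{-c(s-\tau)}$ on $[0,s]$;
\item $\|\psi(\tau)-\psi(\sigma)\|\geq d_0$ whenever $\sigma\in[s,s+\ell]$, $\tau\geq0$ and $|\tau-\sigma|\geq3\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
This is proved in Section \ref{app-clock}.
\end{proof}

The second lemma adds a coordinate driven by the clock. The resulting block releases a fixed amount of energy, as late as we wish, and ends close to where it started.

\begin{lem}\label{lem-block}
Let Assumption \ref{asu} hold, let $0<\om'<\om_*$, and put
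\[
Q_T(u):=\int_0^T\big(\om'\|u\|^2+\inner{u}{Ku}\big)\,d\tau .
\]
There is $c_1>0$ such that for each $\eps>0$ one can find $L>0$ with the following property. For all $T,\eta>0$, some $L$-Lipschitz map $V:\R^3\to\R^3$ has a motion satisfying:
\begin{enumerate}[label=(\roman*)]
\item $\|u\|_1+\|u\|_\infty\leq L$, $\|u\|_2^2\leq2$, and $u(\tau)\to0$ as $\tau\to\infty$;
\item $Q_\infty(u)\leq-c_1$ and $\|\int_0^\infty u\|\leq\eps$;
\item $\|w(0)\|\leq\eta$ and $0<\inf_{[0,T]}\|u\|\leq\sup_{[0,T]}\|u\|\leq\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
This is proved in Section \ref{app-block}.
\end{proof}

\begin{thm}\label{thm-div}
Let Assumption \ref{asu} hold and let $0<\om<\om_*$. On the separable infinite-dimensional Hilbert space there is a Lipschitz continuous, $\om$-quasi-cocoercive operator $U$, demiclosed at $0$ and with $Z(U)=\{0\}$, for which \eqref{ode} has a trajectory with $\|x(t)\|\to\infty$.
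\end{thm}
\begin{proof}
Fix $\om'\in(\om,\om_*)$ and let $c_1$ be given by Lemma \ref{lem-block}. Choose $\alpha\in(0,1)$, and then $\eps$, so that
\begin{equation}\label{alpha}
\om(1+\alpha^2)\leq\om',\qquad 8\kappa_0\alpha^2\leq c_1,\qquad\eps=\tfrac12\alpha\sqrt{c_1}.
\end{equation}
Let $L$ correspond to $\eps$.

\emph{Step 1: a sequence of blocks.} Put $T_0=0$ and $T_1=1$. Given $T_i$ with $i\geq1$, apply Lemma \ref{lem-block} with $T=T_i$ and $\eta=2^{-i}/(1+T_i)$. This gives a map $V_i$ and a motion $(\phi_i,w_i,u_i)$. Choose $T_{i+1}\geq T_i+1$ such that
\[
\sup_{\tau\geq T_{i+1}}\|u_i(\tau)\|+\int_{T_{i+1}}^\infty\|u_i\|\leq2^{-i}.
\]
We have $\|V_i(0)\|\leq\|u_i(0)\|+L\|w_i(0)\|\leq(1+L)2^{-i}$. Therefore $V:=\bigoplus_iV_i$ is an $L$-Lipschitz map of the Hilbert sum $\mathcal K:=\bigoplus_{i\geq1}\R^3$ into itself. Its motion $(\tilde\phi,\tilde w,\tilde u)$ from $(w_i(0))_i$ has the components $(\phi_i,w_i,u_i)$.

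Define $j=j(\tau)$ by $T_j\leq\tau<T_{j+1}$. For $i<j$ we have $Q_\tau(u_i)\leq-c_1+C2^{-i}$, $\|w_i(\tau)\|\leq\eps+2^{1-i}$ and $\|u_i(\tau)\|\leq2^{-i}$. For $i>j$, the numbers $|Q_\tau(u_i)|$, $\|w_i(\tau)\|$, $\|u_i(\tau)\|$ and $\int_0^\tau\|u_i\|^2$ are at most $C2^{-i}$. For $i=j$ they are at most $C$. Summing over $i$,
\begin{equation}\label{blocks}
\|\tilde u(\tau)\|\leq C,\quad\int_0^\tau\|\tilde u\|^2\leq C+2j,\quad Q_\tau(\tilde u)\leq C-c_1j,\quad\|\tilde w(\tau)\|^2\leq C+\eps^2j .
\end{equation}
We compose $V$ with the projection onto a ball containing the range of $\tilde u$. This leaves the motion unchanged, so we may assume that $V$ is bounded.

\emph{Step 2: a coordinate that stores the energy.} On $\calh:=\R\times\mathcal K$ define
\[
z(y):=\om'V(y)-y,\qquad V_0(y_0,y):=\frac{\inner{V(y)}{z(y)}}{\max\{1,\ y_0,\ \|z(y)\|/\alpha\}},\qquad W:=(V_0,V).
\]
The denominator $D$ is Lipschitz, $D\geq1$ and $\|z\|/D\leq\alpha$. Hence $\|z_1/D_1-z_2/D_2\|\leq\|z_1-z_2\|+\alpha|D_1-D_2|$ for the values at any two points. Thus $V_0$ is the inner product of two bounded Lipschitz maps. It follows that $W$ is Lipschitz, and $|V_0|\leq\alpha\|V\|$.

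Consider the motion of $W$ from $(R,\tilde w(0))$, where $R>0$. It has the form $\phi=(\phi_0,\tilde\phi)$, $w=(w_0,\tilde w)$, $u=(u_0,\tilde u)$. The constants below do not depend on $R$. Since $|u_0|\leq\alpha\|\tilde u\|\leq C$, we have $\|\phi-w\|\leq C$, and \eqref{blocks} gives $\|z(\tilde\phi)\|\leq C+\eps\sqrt j$. So there is $C_1>0$ such that the inequality
\begin{equation}\label{boot}
w_0(\tau)\geq C_1+\tfrac12\sqrt{c_1j(\tau)}
\end{equation}
implies $D=\phi_0(\tau)$, and therefore
\begin{equation}\label{sector}
\inner{u(\tau)}{\phi(\tau)}=\om'\|\tilde u(\tau)\|^2\geq\om\|u(\tau)\|^2 .
\end{equation}

Suppose that \eqref{boot} holds on $[0,\tau)$. Integrating $\frac{d}{d\tau}\frac12\|w\|^2=-\inner{u}{\phi}-\inner{u}{Ku}$ and using the equality in \eqref{sector}, we find
\[
\tfrac12w_0(\tau)^2\geq\tfrac12R^2-\tfrac12\|\tilde w(\tau)\|^2-Q_\tau(\tilde u)-\kappa_0\alpha^2\int_0^\tau\|\tilde u\|^2 .
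\]
By \eqref{alpha} and \eqref{blocks}, this gives $w_0(\tau)^2\geq R^2-C_2+c_1j(\tau)$ for some $C_2>0$. Take $R^2\geq C_2+2(C_1+1)^2$. Then \eqref{boot} holds with a margin of $1$ at time $0$. It also holds with this margin at time $\tau$, because $w_0(\tau)>0$ by continuity. Since $w_0$ is continuous and $j$ is a right-continuous step function, \eqref{boot} holds for all $\tau$. Consequently, so does \eqref{sector}, and $\|\phi(\tau)\|\to\infty$.

\emph{Step 3: correction away from the trajectory.} Let $\Sigma:=\phi([0,\infty))$. Let $N(y)$ be the projection of $y-2\om W(y)$ onto the closed ball with centre $0$ and radius $(\|y\|-\dist(y,\Sigma))^+$. Put $U:=(I-N)/(2\om)$. Such a projection is $1$-Lipschitz in the point and in the radius, so $U$ is Lipschitz. Also $U(0)=0$, and $\|N(y)\|\leq\|y\|$ is equivalent to
\[
\inner{U(y)}{y}\geq\om\|U(y)\|^2 .
\]
By \eqref{sector}, $U=W$ on $\Sigma$. Our motion therefore solves \eqref{ode} with this $U$ for $t\geq t_1$, and we extend it backwards to $t_0$ as a solution. Since $u$ is bounded, so is $X$, and hence $\|x(t)\|\to\infty$.

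It remains to identify the zeros. We have
\[
2\om\|U(y)\|\geq\|y\|-\|N(y)\|\geq\min\{\|y\|,\dist(y,\Sigma)\}.
\]
Let $(y_i)$ be bounded with $U(y_i)\to0$, and suppose that $y_i\not\to0$. Along a subsequence, $y_i-\phi(\tau_i)\to0$ for some times $\tau_i$. These times are bounded, because $\|\phi\|\to\infty$. Moreover $u(\tau_i)=U(\phi(\tau_i))\to0$. This contradicts Lemma \ref{lem-block}(iii) for any block whose parameter $T$ exceeds all $\tau_i$. Thus $y_i\to0$. It follows that $Z(U)=\{0\}$, that $U$ is demiclosed at $0$, and that $U$ is $\om$-quasi-cocoercive.
\end{proof}

\subsection{Parameter choices}\label{sec-par}
Write $\theta=(\be_0,\dots,\be_{n-1},\ld_1,\dots,\ld_{n-1})$. For a constant vector $\theta$, define
\[
P_\theta(z):=z^{n-1}+\sum_{j=1}^{n-1}\be_jz^{j-1},\quad
G_\theta(z):=\be_0\frac{1+\sum_{j=1}^{n-1}\ld_jz^j}{zP_\theta(z)},\quad
\Omega(\theta):=\sup_{\xi\in\R\setminus\{0\}}\big(-\re G_\theta(i\xi)\big).
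\]
We call the coefficients \emph{slowly varying} if $\sup_{0\leq r\leq1}\|\theta(t+r)-\theta(t)\|\to0$ as $t\to\infty$. Convergent coefficients are slowly varying, whatever their speed of convergence.

\begin{thm}\label{thm-slow}
Let the coefficients be slowly varying and satisfy Assumption \ref{asu}(i). Let $\Theta$ be the set of cluster points of $\theta(t)$ at infinity. Suppose that, for each $\theta\in\Theta$, all roots of $P_\theta$ have negative real part. Then Assumption \ref{asu} holds and
\[
\om_*=\sup_{\theta\in\Theta}\Omega(\theta).
\]
\end{thm}
\begin{proof}
A subscript $\theta$ will refer to the system with constant coefficients $\theta$. Every sequence tending to infinity has a subsequence $(t_i)$ along which $\theta(t_i)$ tends to some $\theta\in\Theta$, and every $\theta\in\Theta$ arises in this way. Then $\theta(t_i+\cdot)\to\theta$ and $\Phi(t_i+r,t_i+r')\to e^{(r-r')A_\theta}$, both locally uniformly.

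As $\Theta$ is compact, there is $r_0>0$ with $\|e^{r_0A_\theta}\|\leq1/4$ on $\Theta$. Hence $\|\Phi(t+r_0,t)\|\leq1/2$ for large $t$, which proves Assumption \ref{asu}(ii). By dominated convergence, $a(t_i+\cdot)\to-\bfe_1^\top A_\theta^{-1}$ locally uniformly. The last entry of this vector is $1/\be_1>0$, which proves Assumption \ref{asu}(iii).

With $s_i=\tau(t_i)$, the kernels $k(s_i+\tau,s_i+\sigma)$ now converge locally uniformly to the convolution kernel $k_\theta(\tau-\sigma)$, which inherits the bound $Me^{-\gamma(\tau-\sigma)}$. Thus $\om_\ell=\sup_\Theta\mu_\theta([0,\ell])$. Apply Lemma \ref{lem-local} to $k$ and to each $k_\theta$, and let $\ell\to\infty$. This gives $\om_*=\sup_\Theta\mu_\theta([0,\infty))$.

For constant coefficients, $d\tau/dt=\be_0/\be_1$. Comparing the Laplace transforms of \eqref{ode} and \eqref{form} for zero initial data, we see that the transform of $k_\theta$ is $G_\theta(\be_0z/\be_1)-1/z$. The term $1/z$ is purely imaginary on the imaginary axis. Plancherel's theorem and translation invariance give $\mu_\theta([0,\infty))=\Omega(\theta)$.
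\end{proof}

\begin{cor}\label{cor-three}
Let $n=3$, let Assumption \ref{asu}(i) hold, and suppose that $\be_j(t)\to q_j>0$ and $\ld_j(t)\to l_j$. Then Assumption \ref{asu} holds and
\begin{equation}\label{three}
\om_*=q_0\,\sup_{r\geq0}\frac{q_2-l_1q_1+(l_1-l_2q_2)r}{(q_1-r)^2+q_2^2r}.
\end{equation}
In particular, $\om_*=0$ if and only if $q_2/q_1\leq l_1\leq l_2q_2$. If $l_1=l_2=0$, then
\[
\om_*=\frac{q_0q_2}{q_1^2}\quad\text{when }q_2^2\geq2q_1,\qquad
\om_*=\frac{4q_0}{q_2(4q_1-q_2^2)}\quad\text{when }q_2^2<2q_1.
\]
\end{cor}
\begin{proof}
Formula \eqref{three} is Theorem \ref{thm-slow} with $r=\xi^2$. The quotient tends to $0$ at infinity, so its supremum is $0$ exactly when both coefficients of the numerator are nonpositive. For $l_1=l_2=0$, minimize the denominator.
\end{proof}

\begin{rem}\label{rem-const}
For constant coefficients and $\ld_1=\ld_2=0$, \cite[Corollary 3.7]{HV} asks for $q_2^2>2q_1$ and $q_0<\om q_1^2/(2q_2)$. Corollary \ref{cor-three} doubles this range of $q_0$ and covers all $q_1,q_2>0$.

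For constant coefficients, sharpness can already be seen in the plane, as in \cite{AM}. On $\mathbb C\simeq\R^2$, multiplication by $-1/G_\theta(z)$ is $\om$-cocoercive whenever $-\re G_\theta(z)\geq\om$, and $e^{zt}$ is then a trajectory. If $\om<\om_*$, we can take $\re z>0$. If $\om=\om_*$ and the supremum defining $\Omega(\theta)$ is attained, we obtain a nonconstant periodic trajectory. This happens in the case $q_2^2<2q_1$ above. So the strict inequality in Theorem \ref{thm-weak} cannot be relaxed in general.
\end{rem}

The hypotheses of the next proposition are a part of \cite[Assumption 3.1]{HV}. It shows that Theorem \ref{thm-weak} contains \cite[Theorem 3.4]{HV}, and that the other conditions imposed there on the coefficients can be omitted.

\begin{prop}\label{prop-HV}
Let $n=3$. Let $\be_1,\be_2>0$ be nonincreasing, and let $\be_0,D>0$ and $\ld_1,\ld_2\geq0$ be nondecreasing, with $\sup D<2\om$. Suppose that the functions
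\[
A_0:=\frac{(2\om-D)\be_1^2}{\be_0}-\frac{\be_0\ld_1^2}{D}-2\be_2,\qquad
B_0:=\frac{(2\om-D)(\be_2^2-2\be_1)}{\be_0}-\frac{\be_0\ld_2^2}{D}
\]
have positive infima. Then Assumption \ref{asu} holds and $\om>\om_*$.
\end{prop}
\begin{proof}
The bound on $A_0$ gives $\inf\be_1^2/\be_0>0$. So $\be_0$ is bounded and $\inf\be_1>0$. The bound on $B_0$ gives $\be_2^2>2\be_1$. The two bounds also show that $\ld_1,\ld_2$ are bounded. All these functions therefore converge, and Theorem \ref{thm-slow} applies. For the rest of the proof, the symbols denote the limits.

Put $p=i\xi P_\theta(i\xi)$ and $m=i\ld_1\xi-\ld_2\xi^2$. Then $\re p=-\be_2\xi^2$ and $|p|^2=\be_1^2\xi^2+(\be_2^2-2\be_1)\xi^4+\xi^6$. Hence
\begin{align*}
\frac{2|p|^2}{\be_0}\big(\om+\re G_\theta(i\xi)\big)&=\frac{2\om}{\be_0}|p|^2+2\re p+2\re(m\bar p)
\geq\frac{2\om-D}{\be_0}|p|^2-2\be_2\xi^2-\frac{\be_0}{D}|m|^2\\
&=A_0\xi^2+B_0\xi^4+\frac{2\om-D}{\be_0}\xi^6\geq c|p|^2,
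\end{align*}
with $c>0$ independent of $\xi$. Thus $\om>\Omega(\theta)=\om_*$.
\end{proof}

\begin{exa}
Assumption \ref{asu} also admits coefficients that jump arbitrarily often. Let $n=3$, let condition (i) hold, and suppose that $\inf\be_1>0$ and $\inf\be_2\geq2r$, where $r:=\sqrt{\sup\be_1}$. With $p=v+v'/r$, equation \eqref{damp} becomes
\[
v'=-rv+rp,\qquad p'=(\be_2-r-\be_1/r)v-(\be_2-r)p .
\]
The off-diagonal coefficients are nonnegative, so this system preserves the componentwise order. For small $\eta>0$, and then small $c>0$, the function $e^{-ct}(1,1-\eta)$ is a supersolution. This gives (ii). The solution with $v(t')=0$ and $v'(t')=1$ stays nonnegative, and it is at least $(t-t')/2$ on an interval of fixed length. Its integral is $b(t')$, which gives (iii).
\end{exa}

\section{Exponential convergence}\label{sec-exp}
Estimate \eqref{energy} holds from every starting time with the same constant. This is enough to turn an error bound into exponential decay, without strong monotonicity or uniqueness of the solution. For related results in orders one and two, see \cite{MR}.

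\begin{thm}\label{thm-exp}
Let Assumption \ref{asu} hold and let $U$ be $\om$-quasi-cocoercive with $\om>\om_*$. Suppose that for each bounded set there is $\rho>0$ such that $\|U(y)\|\geq\rho\dist(y,Z(U))$ on that set. Then for every trajectory there are $x_\infty\in Z(U)$ and $C,c>0$ such that
\[
\|x(t)-x_\infty\|+\|X(t)\|\leq Ce^{-ct}\qquad\forall t\geq t_0 .
\]
\end{thm}
\begin{proof}
Let $E:=\dist(x,Z(U))^2+\|X\|^2$. Since $\phi$ is bounded, the error bound gives $E\leq C(\|u\|^2+\|X\|^2)$. Taking the infimum over $x_*$ in \eqref{energy}, we find $C_1$ such that
\[
\sup_{t\geq t'}E(t)+\int_{t'}^\infty E\leq C_1E(t')\qquad\forall t'\geq t_0 .
\]
Hence $rE(t+r)\leq C_1\int_t^{t+r}E\leq C_1^2E(t)$ for $r>0$. The choice $r=2C_1^2$ shows that $E$ decays exponentially. The triangle inequality and \eqref{energy} also give $\|x(t)-x(t')\|\leq C\sqrt{E(t')}$ for $t\geq t'$. So $x(t)$ converges exponentially, and its limit lies in the closed set $Z(U)$.
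\end{proof}

\section{The optimal rate $o(1/\sqrt t)$ for cocoercive operators}\label{sec-rate}
For the flow $x'+U(x)=0$, one shows that the residual decreases by comparing a trajectory with its time shifts. With variable coefficients, the shifts are no longer trajectories. We compare instead with a first-order flow that is weakly attracted to $w$.

\begin{thm}\label{thm-rate}
Let Assumption \ref{asu} hold and let $U$ be $\om$-cocoercive with $\om>\om_*$. For a trajectory of \eqref{ode}, put $S(t):=\|U(x(t))\|+\|X(t)\|$. There is a constant $C$, depending only on $\om$ and the coefficients, such that
\begin{gather}
S(t)\leq CS(t')\qquad\forall t\geq t'\geq t_0,\label{quasi}\\
S(t)\leq C\,\frac{\dist(x(t_0),Z(U))+\|X(t_0)\|}{\sqrt{t-t_0}}\qquad\forall t>t_0.\label{rate}
\end{gather}
Moreover, $S(t)=o(1/\sqrt t)$ as $t\to\infty$.
\end{thm}
\begin{proof}
Since $S\leq\|u\|+C\|X\|$, estimate \eqref{energy} bounds $\int_{t_0}^\infty S^2$. Also, \eqref{quasi} implies $(t-t')S(t)^2\leq C\int_{t'}^tS^2$. The choices $t'=t_0$ and $t'=t/2$ then give the last two assertions. It remains to prove \eqref{quasi}.

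\emph{Step 1: the comparison flow.} Let $\eps,s_0$ be as in \eqref{coercive}. Fix $R\geq\max\{\kappa_0,M/(2\eps\gamma^2)\}$ and put
\[
\kappa(\tau):=\int_0^\tau k(\tau,\sigma)\,d\sigma,\qquad
\bar\kappa(\tau):=\frac1{2R}\int_{\tau-R}^{\tau+R}\kappa,\qquad\Lambda:=2\om+\bar\kappa .
\]
Then $|\kappa|\leq\kappa_0$. For $\tau\geq s_0+R$ and $J=[\tau-R,\tau+R]$, Lemma \ref{lem-kernel} and \eqref{coercive} give
\[
2R\bar\kappa(\tau)\geq\inner{1_J}{K1_J}_2-M/\gamma^2\geq-2R(\om-2\eps)-2R\eps .
\]
Therefore
\begin{equation}\label{Lambda}
\om+\eps\leq\Lambda(\tau)\leq2\om+\kappa_0\qquad\forall\tau\geq s_0+R .
\end{equation}

Because $U$ is $1/\om$-Lipschitz, Gr\"onwall's inequality applied to $(x-x(t'),X)$ proves \eqref{quasi} when $t-t'$ stays bounded. So it is enough to consider a starting time $s\geq s_0+R$. Write $S_0:=S(s)$. For a parameter $\vartheta\in(0,1]$, let $z$ solve
\[
\dot z=-U(z)+\vartheta\Lambda(w-z),\qquad z(s)=w(s),
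\]
and put $v:=U(z)$, $\zeta:=w-z$ and $f:=u-v$. Then
\begin{equation}\label{zeta}
\dot z=-v+\vartheta\Lambda\zeta,\qquad\dot\zeta=-f-\vartheta\Lambda\zeta,\qquad\zeta(s)=0 .
\end{equation}
Below, $L^2$ norms and unmarked integrals are taken over $(s,\infty)$. Constants do not depend on $s$, $U$ or the trajectory. Until $\vartheta$ is fixed in Step 4, they do not depend on $\vartheta$ either.

Cocoercivity gives $\inner{f}{\phi-z}\geq\om\|f\|^2$, so
\[
\frac{d}{d\tau}\frac12\|\zeta\|^2+\vartheta\Lambda\|\zeta\|^2+\om\|f\|^2\leq\|f\|\,\|\phi-w\| .
\]
By Theorem \ref{thm-weak}, $u$ and $\phi-w$ belong to $L^2$. Hence so do $f,\zeta,v,\dot\zeta,\dot z$ and $\dot v$. In particular, $\zeta$ and $v$ tend to $0$, and the number
\[
N:=\|\dot v\|_2+\vartheta\|\zeta\|_2+S_0
\]
is finite. Applying cocoercivity to difference quotients, we obtain $q:=\inner{\dot v}{\dot z}\geq\om\|\dot v\|^2$ almost everywhere. Since $\|v(s)\|\leq CS_0$, it follows from \eqref{zeta} that
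\begin{equation}\label{q}
\om\|\dot v\|_2^2\leq\int q=\frac12\|v(s)\|^2+\vartheta\int\Lambda\inner{\dot v}{\zeta}\leq CN^2 .
\end{equation}
For $\tau<s$, set $v(\tau)=v(s)$, $z(\tau)=z(s)-(\tau-s)v(s)$, $\zeta(\tau)=0$ and $\Lambda(\tau)=0$. The first equation of \eqref{zeta} then holds on $\R$, and $\dot v$ and $q$ vanish for $\tau<s$.

\emph{Step 2: an averaged cocoercivity inequality.} Let $p_\pm(\tau):=\frac12(1\pm\kappa(\tau)/R)\in[0,1]$, and put
\[
\tilde v(\tau):=p_+(\tau)v(\tau+R)+p_-(\tau)v(\tau-R),\qquad\Delta v(\tau):=v(\tau+R)-v(\tau-R).
\]
Define $\tilde z$ and $\Delta z$ in the same way. For $\tau\geq s+R$, write the cocoercivity inequalities between $\phi(\tau)$ and $z(\tau\pm R)$, and average them with the weights $p_\pm$. This is the computation behind the transportation formula of \cite{BSS}, and it gives
\[
\om\|u-\tilde v\|^2-\inner{u-\tilde v}{\phi-\tilde z}\leq p_+p_-\inner{\Delta v}{\Delta z}.
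\]
By Gr\"onwall's inequality, $u$, $v$, $\phi-x(s)$ and $z-x(s)$ are bounded by $CS_0$ on $[s,s+2R]$. The same bound holds for $v$ and $z-x(s)$ on $[s-R,s]$. So the left-hand side is at most $CS_0^2$ on $[s,s+R]$, and
\begin{equation}\label{avg}
\om\|u-\tilde v\|_2^2-\inner{u-\tilde v}{\phi-\tilde z}_2\leq CS_0^2+\int|\inner{\Delta v}{\Delta z}| .
\end{equation}

\emph{Step 3: estimates of the terms.} We use the inequality $\|h(\cdot+r)-h\|_{L^2(\R)}\leq|r|\,\|\dot h\|_{L^2(\R)}$ for $h=v$ and $h=\zeta$. By \eqref{zeta}, it gives
\begin{equation}\label{shift}
\|\dot z(\cdot+r)+v\|_2\leq CN\qquad\text{for }|r|\leq R .
\end{equation}
Hence $\|\Delta z-2R\dot z(\cdot+r)\|_2\leq CN$ for $|r|\leq R$. Writing $\Delta v=\int_{-R}^R\dot v(\cdot+r)\,dr$ and using \eqref{q}, we get
\begin{equation}\label{cov}
\int|\inner{\Delta v}{\Delta z}|\leq4R^2\int q+CN\|\dot v\|_2\leq CN^2 .
\end{equation}

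Put $g(\tau,r):=\frac12\sgn r+\kappa(\tau)/(2R)$. Then $|g|\leq1$, $\int_{-R}^Rg(\tau,r)\,dr=\kappa(\tau)$, and
\[
d(\tau):=\tilde v(\tau)-v(\tau)=\int_{-R}^Rg(\tau,r)\dot v(\tau+r)\,dr,\qquad
\tilde z(\tau)-z(\tau)=\int_{-R}^Rg(\tau,r)\dot z(\tau+r)\,dr .
\]
Thus $\|d\|_2\leq CN$ and, by \eqref{shift}, $\|\tilde z-z+\kappa v\|_2\leq CN$. Next,
\[
K_sv(\tau)-\kappa(\tau)v(\tau)=\int_0^\tau k(\tau,\sigma)(v(\sigma)-v(\tau))\,d\sigma-v(s)\int_0^sk(\tau,\sigma)\,d\sigma .
\]
The norm of the right-hand side is at most
\[
\kappa_0\int_s^\tau e^{-\gamma(\tau-\sigma)}\|\dot v(\sigma)\|\,d\sigma+\kappa_0e^{-\gamma(\tau-s)}\|v(s)\|,
\]
so $\|K_sv-\kappa v\|_2\leq CN$. When we subtract $\tilde z$ from the expression for $\phi$ in \eqref{form}, the two terms $\kappa v$ cancel. This is the purpose of the weights $p_\pm$. We obtain
\begin{equation}\label{decomp}
u-\tilde v=f-d,\qquad\phi-\tilde z=\zeta-K_sf+\rho,\qquad\text{where }\|\rho\|_2\leq CN .
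\end{equation}

Two terms containing $\zeta$ have to be computed. First, \eqref{zeta} gives
\begin{equation}\label{fz}
-\inner{f}{\zeta}_2=\vartheta\int\Lambda\|\zeta\|^2 .
\end{equation}
Second, since $\zeta$ vanishes before $s$,
\[
\inner{d}{\zeta}_2=\int_{-R}^R\int_{s-R}^\infty g(\tau,r)\inner{\dot v(\tau+r)}{\zeta(\tau)}\,d\tau\,dr .
\]
Replacing $\zeta(\tau)$ by $\zeta(\tau+r)$ causes an error of at most $C\|\dot v\|_2\|\dot\zeta\|_2\leq CN(\|f\|_2+N)$. We then substitute $\sigma=\tau+r$ and note that $\int_{-R}^Rg(\sigma-r,r)\,dr=\bar\kappa(\sigma)$. This yields
\begin{equation}\label{dz}
\inner{d}{\zeta}_2\geq\int\bar\kappa\inner{\dot v}{\zeta}-CN(\|f\|_2+N).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{avg}, \eqref{cov} and \eqref{decomp},
\[
\om\|f\|_2^2+\inner{f}{K_sf}_2-\inner{f}{\zeta}_2+\inner{d}{\zeta}_2\leq CN(\|f\|_2+N).
\]
Using \eqref{coercive}, \eqref{fz}, \eqref{dz} and Young's inequality, we deduce that
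\[
\eps\|f\|_2^2+\int\big(\vartheta\Lambda\|\zeta\|^2+\bar\kappa\inner{\dot v}{\zeta}\big)\leq CN^2 .
\]
From \eqref{q} we also have $\frac\om\vartheta\|\dot v\|_2^2-\int\Lambda\inner{\dot v}{\zeta}\leq CS_0^2/\vartheta$. Add the two inequalities and recall that $\bar\kappa-\Lambda=-2\om$. By \eqref{Lambda},
\[
\eps\|f\|_2^2+\frac1\vartheta\Big(\om\|\dot v-\vartheta\zeta\|_2^2+\eps\|\vartheta\zeta\|_2^2\Big)\leq CN^2+\frac C\vartheta S_0^2 .
\]
The expression in parentheses, increased by $S_0^2$, is at least $cN^2$. We now fix $\vartheta$, depending only on $\om$ and the coefficients, so small that $CN^2$ is absorbed by the left-hand side. Then $\|f\|_2+N\leq CS_0$.

Since $q\geq0$, we have $\frac{d}{d\tau}\|v\|^2\leq2\vartheta\Lambda\inner{\dot v}{\zeta}$, so $\|v\|_\infty\leq CS_0$. Also $\|\zeta\|_\infty^2\leq2\|\zeta\|_2\|\dot\zeta\|_2\leq CS_0^2$. Inserting $u=v+f$ in \eqref{voc} gives $\|X(\tau)\|\leq CS_0$ for $\tau\geq s$. Finally,
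\[
\|U(x)\|\leq\|v\|+\frac1\om\big(\|x-w\|+\|\zeta\|\big)\leq CS_0\qquad\text{on }[s,\infty).
\]
This proves \eqref{quasi}.
\end{proof}

No admissible choice of the order or of the coefficients improves this rate over the whole class.

\begin{prop}\label{prop-opt}
Let Assumption \ref{asu} hold, let $\om>\om_*$, and let $\eta(t)>0$ tend to $0$. There are a linear $\om$-cocoercive operator on a separable Hilbert space and a trajectory of \eqref{ode} such that $\limsup_{t\to\infty}\sqrt t\,\|U(x(t))\|/\eta(t)=\infty$.
\end{prop}
\begin{proof}
For $j\geq1$, let $U_j$ be multiplication by $1/(\om+ij)$ on $\mathbb C\simeq\R^2$. Then $\inner{U_jy}{y}=\om|U_jy|^2$. Consider the motion of $U_j$ from the point $1$. By \eqref{energy}, $|\phi|\leq C$ uniformly in $j$. Hence $|u|+|Ku|+\|X\|\leq C/j$ for $\tau\geq0$, and
\[
\frac{d}{d\tau}\frac12|w|^2=-\om|u|^2-\inner{u}{Ku}\geq-\frac{C}{j^2}.
\]
So $|w|\geq1/2$ at the time $t_j$ defined by $\tau(t_j)=cj^2$, if $c$ is small. For large $j$ this gives $|U_jx(t_j)|\geq c'/\sqrt{t_j}$, with $c'>0$ independent of $j$. Choose a square-summable sequence $\alpha_j\geq0$ with $\limsup_j\alpha_j/\eta(t_j)=\infty$. The motion of $\bigoplus_jU_j$ from $(\alpha_j)_j$ has the required property.
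\end{proof}

\section{Splitting monotone inclusions}\label{sec-split}
Consider the inclusion $0\in\mathcal A(x)+\mathcal B(x)+\mathcal C(x)$, assumed solvable, where $\mathcal A$ is $\om_A$-cocoercive and $\mathcal B,\mathcal C$ are maximally monotone. For $0<h<2\om_A$, let $J_{h\mathcal B},J_{h\mathcal C}$ be the resolvents and put, as in \cite{HV},
\[
U:=J_{h\mathcal C}-J_{h\mathcal B}\circ(2J_{h\mathcal C}-I-h\mathcal A\circ J_{h\mathcal C}).
\]
Davis and Yin \cite{DY} proved that $I-U$ is $2\om_A/(4\om_A-h)$-averaged, and that $J_{h\mathcal C}(Z(U))$ is the solution set of the inclusion. The first fact means that $U$ is cocoercive with modulus $1-h/(4\om_A)$. Theorems \ref{thm-weak} and \ref{thm-rate} therefore give the following result.

\begin{cor}
Let Assumption \ref{asu} hold with $\om_*<1-h/(4\om_A)$. Then each trajectory of \eqref{ode} converges weakly to a point $x_\infty$ such that $J_{h\mathcal C}(x_\infty)$ solves the inclusion, and $\|U(x(t))\|=o(1/\sqrt t)$.
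\end{cor}

\section{Conclusion}
Under Assumption \ref{asu}, the single number $\om_*$ separates the moduli for which \eqref{ode} always converges from those for which it can diverge. Above this threshold, no further condition on the coefficients is needed for exponential convergence under an error bound, or for the optimal residual rate in the cocoercive case. Two questions remain open. One is to classify the case $\om=\om_*$. The other is whether, for general coefficients, the operator in Theorem \ref{thm-div} can be chosen cocoercive or finite-dimensional, as it can for constant coefficients.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem-kernel}}\label{app-kernel}
\begin{proof}
We may work in the original time, since the change of time is bi-Lipschitz. The functions $\ld-a$ and $1/b$ are bounded on $[t_1,\infty)$. The function $b$ is Lipschitz because $a'=-\bfe_1^\top-aA$, and $\partial_{t'}\Phi(t,t')=-\Phi(t,t')A(t')$. Together with Assumption \ref{asu}(ii), these facts give (i).

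For (ii), fix $t'$ and put $h(t):=\int_{t'}^t\bfe_1^\top\Phi(r,t')\bfe_{n-1}\,dr$. Then $(h',\dots,h^{(n-1)})^\top=\Phi(t,t')\bfe_{n-1}$ and $h(t)=b(t')-a(t)\Phi(t,t')\bfe_{n-1}$. Hence
\[
b(t')\,\Gamma(\tau(t),\tau(t'))=h(t)+\sum_{j=1}^{n-1}\ld_j(t)h^{(j)}(t).
\]
At $t'$ we have $h^{(n-1)}=1$, while $h$ and its other derivatives of lower order vanish. Since $A$ is bounded, $h^{(n-1)}\geq1/2$ on an interval to the right of $t'$ whose length does not depend on $t'$. On this interval all $h^{(j)}$, $j\leq n-1$, are nonnegative, and $h(t)\geq(t-t')^{n-1}/(2(n-1)!)$. As $\ld_j\geq0$ and $b$ is bounded, (ii) follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem-local}}\label{app-local}
\begin{proof}
The first inequality is clear. For the second, let $g$ vanish outside $[s+\ell,\infty)$, with $\|g\|_2\leq1$. Cut the line into cells along the grid $r+\ell\mathbb Z$. In the double integral $-\inner{g}{Kg}_2$, the pairs $(\tau,\sigma)$ lying in a common cell contribute at most $\sup_{s'\geq s}\mu([s',s'+\ell])$. If $r$ is uniformly distributed in $[0,\ell]$, a given pair is separated with probability at most $(\tau-\sigma)/\ell$. So the mean contribution of the separated pairs is at most
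\[
\frac M\ell\iint_{\sigma<\tau}(\tau-\sigma)e^{-\gamma(\tau-\sigma)}|g(\tau)||g(\sigma)|\,d\sigma\,d\tau\leq\frac{M}{\gamma^2\ell}.
\]
Take the supremum over $g$ and let $s\to\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-clock}}\label{app-clock}
\begin{proof}
Put $G:=1+M$, $g:=\min\{1,c_0\delta^{n-1}\}$ and $\Lambda:=8G/(g^2\delta)\geq8$. By Lemma \ref{lem-kernel}, $|\Gamma|\leq G$ everywhere, $\Gamma\geq0$ for $\tau-\sigma\leq\delta$, and $\Gamma\geq g$ for $\delta\leq\tau-\sigma\leq3\delta$.

\emph{Step 1: exponential growth.} Consider the scalar motion of $y\mapsto-\Lambda y^+$ from a point $y_0>0$. Put $W(\tau):=\Lambda\int_0^\tau\phi^+$, and $W:=0$ for negative arguments. Then $w=y_0+W$ is nondecreasing. By \eqref{motion}, $\phi\leq Gw$ and
\[
\phi(\tau)\geq y_0+gW(\tau-\delta)-2GW(\tau-3\delta).
\]
We claim that
\begin{equation}\label{claim}
\phi(\tau)\geq y_0+\frac g2W(\tau-\delta)\geq\frac g2w(\tau-\delta)\qquad\forall\tau\geq0 .
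\end{equation}
This is clear for $\tau\leq3\delta$. If $\tau>3\delta$ and the claim holds on $[0,\tau-\delta]$, then
\[
W(\tau-\delta)\geq\Lambda\int_{\tau-2\delta}^{\tau-\delta}\phi\geq\frac{\Lambda g\delta}2W(\tau-3\delta)=\frac{4G}gW(\tau-3\delta),
\]
so it holds at $\tau$. Induction in steps of length $\delta$ proves \eqref{claim}.

Integrating \eqref{claim} over $[\tau+\delta,\tau+2\delta]$ gives $w(\tau+2\delta)\geq(4G/g)w(\tau)$. Therefore
\begin{equation}\label{double}
\phi(\sigma)\geq\frac g2w(\tau+2\delta)\geq2Gw(\tau)\geq2\phi(\tau)\qquad\text{if }\sigma\geq\tau+3\delta .
\end{equation}
We also have $\dot w\leq\Lambda Gw$. Given $T>0$, use homogeneity to choose $y_0$ with $w(T)=m:=1/(\Lambda G)$. The two growth estimates for $w$ show that, on $[0,T]$,
\begin{equation}\label{levels}
\frac{gm}2e^{-\Lambda G(T-\tau+\delta)}\leq\phi(\tau)\leq\min\Big\{\frac1\Lambda,\ Ce^{-c(T-\tau)}\Big\},
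\end{equation}
where $C,c$ do not depend on $T$.

\emph{Step 2: saturation.} Let $Y:=\kappa_0+2$ and $f(y):=\min\{\Lambda y^+,1,(Y-y)^+\}$. Denote by $\phi_T,w_T$ the motion of $-f$ from the point $y_0$ just chosen. It agrees with the motion of Step 1 on $[0,T]$, because $f(y)=\Lambda y$ on $[0,1/\Lambda]$.

The function $w_T$ is nondecreasing, and $|\phi_T-w_T|\leq\kappa_0$ because $0\leq f\leq1$. As $f$ vanishes on $[Y,\infty)$, we get $w_T\leq Y+\kappa_0$. Thus $\|f(\phi_T)\|_1\leq Y+\kappa_0$ and $\|\phi_T-w_T\|_1\leq\kappa_0(Y+\kappa_0)$. Since $f$ is $\Lambda$-Lipschitz,
\[
\int_0^\infty f(w_T)\leq(1+\Lambda\kappa_0)(Y+\kappa_0).
\]
On $[m,\kappa_0+1]$ we have $f\geq1/G$. So there is $T_*>0$, independent of $T$, such that $w_T\geq\kappa_0+1$ on $[T+T_*,\infty)$. On that interval, $\phi_T\geq1$.

\emph{Step 3: two copies.} Put $F(y_1,y_2):=-(f(y_1),f(y_2))$ and $\psi:=(\phi_{s+\ell+T_*},\phi_{s+\ell})$. Property (i) follows from \eqref{levels} and Step 2. For (ii), let $\sigma\in[s,s+\ell]$ and $|\tau-\sigma|\geq3\delta$. If $\tau\leq s+\ell+T_*$, then by \eqref{double} and \eqref{levels} the first components of $\psi(\tau)$ and $\psi(\sigma)$ differ by at least
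\[
\tfrac12\phi_{s+\ell+T_*}(\sigma)\geq\tfrac14gm\,e^{-\Lambda G(\ell+T_*+\delta)}.
\]
If $\tau>s+\ell+T_*$, the second components differ by at least $1-1/\Lambda\geq1/2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-block}}\label{app-block}
\begin{proof}
\emph{Step 1: an extremal input.} By Lemma \ref{lem-local}, there are $\ell_0,c_1>0$ with $\om_{\ell_0}>\om'+3c_1$. So for $s$ in an unbounded set there is $g_0$, supported in $[s,s+\ell_0]$, with $\|g_0\|_2\leq1$ and $-\inner{g_0}{Kg_0}_2\geq\om'+3c_1$. We consider only such $s$.

Fix $\ell\geq\ell_0$ with $2\kappa_0\sqrt{\ell_0/\ell}\leq c_1$, and put $J:=[s,s+\ell]$. The orthogonal projection onto the functions of mean zero in $L^2(J)$ moves $g_0$ by at most $\sqrt{\ell_0/\ell}$. Hence the supremum $\nu$ of $-\inner{g}{Kg}_2$ over the unit ball of this subspace satisfies $\nu\geq\om'+2c_1$. The kernel is square integrable on $J\times J$, so the supremum is attained at some $g$ with $\|g\|_2=1$. We extend $g$ by zero. Then
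\begin{equation}\label{gprop}
\int_0^\infty g=0,\qquad Q_\infty(g)=\om'-\nu\leq-2c_1 .
\end{equation}

The Euler equation on $J$ is
\[
2\nu g=-Kg-K^*g+\chi,\qquad K^*g(\sigma):=\int_\sigma^{s+\ell}k(\tau,\sigma)g(\tau)\,d\tau,
\]
where $\chi$ is the mean of $Kg+K^*g$ over $J$. We choose the representative of $g$ for which it holds everywhere on $J$. By the Cauchy--Schwarz inequality, $Kg$, $K^*g$, and hence $g$, are bounded independently of $s$. By Lemma \ref{lem-kernel}(i), $K^*g$ is then Lipschitz on $J$, uniformly in $s$. Put
\[
\phi_g(\tau):=-\int_0^\tau\Gamma(\tau,\sigma)g(\sigma)\,d\sigma,\qquad
h(\tau):=\frac1{2\nu}\Big(\int_0^\tau g-K^*g(\tau)+\chi\Big).
\]
The Euler equation becomes
\begin{equation}\label{feedback}
g=\frac{\phi_g}{2\nu}+h\qquad\text{on }J .
\end{equation}
There is $B\geq1$, independent of $s$, that bounds $|\phi_g|$, $|h|$ and the Lipschitz constant of $h$ on $J$.

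\emph{Step 2: reading $h$ from the clock.} For a small $\delta$, take $F,d_0,\psi,p$ from Lemma \ref{lem-clock}. For a $B$-Lipschitz function $q:J\to[0,B]$, define, by a variant of McShane's extension formula,
\[
\hat q(y):=\sup_{\sigma\in J}\Big(q(\sigma)-\frac B{d_0}\|y-\psi(\sigma)\|\Big)^+,\qquad y\in\R^2 .
\]
This function is $B/d_0$-Lipschitz and takes values in $[0,B]$. By Lemma \ref{lem-clock}(ii), only the points $\sigma$ with $|\sigma-\tau|<3\delta$ contribute to $\hat q(\psi(\tau))$. So $\hat q(\psi(\tau))=0$ if $\dist(\tau,J)\geq3\delta$, and $|\hat q(\psi(\tau))-q(\tau)|\leq3B\delta$ if $\tau\in J$.

Apply this construction to the constant $1$, which gives $\hat1$, and to the positive and negative parts of $h$. Let $\hat h$ be the difference of the last two functions. With $\Pi$ the projection of $\R$ onto $[-B,B]$, define for $\vartheta>0$
\[
V(y,y_3):=\Big(\vartheta F(y/\vartheta),\ \frac1{2\nu}\hat1(y/\vartheta)\,\Pi(y_3)+\hat h(y/\vartheta)\Big),\qquad(y,y_3)\in\R^2\times\R .
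\]
Once $\delta$ and $\vartheta$ are fixed, $V$ is bounded and Lipschitz, uniformly in $s$. Its motion from $(\vartheta\psi(0),0)$ has the form $\phi=(\vartheta\psi,\phi_3)$, $u=(\vartheta p,u_3)$.

\emph{Step 3: choice of the parameters.} The function $u_3$ is bounded independently of $s,\delta,\vartheta$, and vanishes at distance at least $3\delta$ from $J$. On $J$ we have $\Pi(\phi_g)=\phi_g$. So \eqref{feedback} and \eqref{motion} give, for $\tau\in J$,
\[
|u_3(\tau)-g(\tau)|\leq C|\phi_3(\tau)-\phi_g(\tau)|+C\delta\leq C\int_s^\tau|u_3-g|+C\delta,
\]
with $C$ independent of $s,\delta,\vartheta$. By Gr\"onwall's inequality, $|u_3-g|\leq C\delta$ on $J$. Hence $\|u_3-g\|_1+\|u_3-g\|_2\leq C\sqrt\delta$.

We choose first $\delta$ and then $\vartheta$ small, both independently of $s$. This brings $u$ as close to $(0,0,g)$ in $L^1\cap L^2$ as we wish. By \eqref{gprop} and the boundedness of $K$ on $L^2$, we obtain (ii) and $\|u\|_2^2\leq2$. We can now fix $L$, independent of $s$, that bounds both $\|u\|_1+\|u\|_\infty$ and the Lipschitz constant of $V$.

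Since $u\in L^1$, the function $w$ converges and $Ku\to0$. Therefore $u=V(\phi)$ converges, and its limit must be $0$. This completes (i). Finally, given $T$ and $\eta$, take $s>T+3\delta$. Then $u_3=0$ on $[0,T]$, and (iii) follows from Lemma \ref{lem-clock}(i) when $s$ is large enough.
\end{proof}

\end{document}
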